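\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sC}{\mathscr C}
\newcommand{\one}{\mathbf 1}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ii}{\mathrm i}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
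\newcommand{\bz}{\mathbf z}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bpsi}{\boldsymbol\psi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact certification over quadratic modules:\\
a loss independent of the relaxation order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion, Ibrahim and Magron convert a numerical solution of a linear problem over truncated quadratic modules into a rational certificate. They express the loss in objective value through constants that repair the residuals. The ratio of these constants to the residuals grows with the relaxation order. We remove this growth. Under the same hypotheses, every residual is repaired, at the same order and in rational arithmetic, by at most $\Gamma$ times its supremum norm on a bounding box, where $\Gamma$ does not depend on the order. The resulting loss is within the factor $\Gamma$ of the best that any method can guarantee. For a box in $n$ variables one can take $\Gamma=2000^n$, and we prove that exponential growth in $n$ is unavoidable. With one degree to spare, the result also covers polytopes with linear generators, which have no strict partition of unity.
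\end{abstract}

\section{Introduction}

A semidefinite solver applied to a sum-of-squares (SOS) relaxation of order $r$ produces polynomial identities that are false by a small residual $e$. To obtain a proof, one finds a constant $\varepsilon$ such that $\varepsilon+e$ has an exact certificate, and one pays for $\varepsilon$ in the objective value. Pointwise nonnegativity only requires the supremum norm of $e$. A certificate of order $r$ may require much more, because $e$ has degree $2r$ and leaves no room for auxiliary multipliers. We call the worst ratio of $\varepsilon$ to the supremum norm of $e$ the \emph{amplification}. Earlier work bears on it in four ways.

\emph{Gram matrix corrections.}
Rounding and projection \cite{pp08} succeed when the Gram matrix has a definiteness margin, and such a margin can be reserved before solving \cite{ms21}. Otherwise the projected matrix can be shifted into the semidefinite cone, at a cost proportional to its size and to its spectral defect \cite{nwma25}.

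\emph{Partitions of unity and recession directions.}
Henrion, Ibrahim and Magron \cite{him26} extend the shift to linear problems over products of quadratic modules. Their main theorem computes the loss caused by given repair constants, as a support function of the dual masses. Their constants are the Frobenius norm of a Gram matrix of $e$, multiplied by $r+1$ for a ball and by $\binom{n+r}{n}$ for a box in $n$ variables. They point out that these factors depend on the order. The same box factor occurs in the subsequent work \cite{dfin26}.

\emph{Coefficient bounds.}
A residual can also be bounded term by term, in the monomial basis \cite{magw15} or in the Chebyshev basis \cite{dv24,gdv25}. On a box the Chebyshev bound has amplification at most $\big(2^n\binom{n+2r}{n}\big)^{1/2}$, see \cite[eq.~(3)]{gdv26}. This is of order $r^{n/2}$, and it is the best earlier bound we know for $n\ge2$.

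\emph{Effective Positivstellens\"atze.}
Optimal convergence rates for Putinar certificates were recently obtained in \cite{opt26,zg26}, including the rate $r^{-4}$ on a box \cite[Theorem~2.10]{opt26}. These results fix the degree of the polynomial and let the order grow. Their constants depend on the degree, so they do not control a residual of degree $2r$ at order $r$.

\paragraph{Contributions.}
We construct a repair whose amplification on a bounding box is bounded independently of $r$ (Theorem~\ref{thm:repair}). For the box $[-1,1]^n$, it gives
\[
2000^n\max_{[-1,1]^n}|e|+e\ \in\ \sQ_r(1-x_1^2,\dots,1-x_n^2)
\qquad\text{whenever }\deg e\le2r .
\]
The certificate is explicit, and no further semidefinite program is solved. As a consequence, the support function of \cite{him26}, evaluated at the supremum norms of the residuals, is the optimal worst-case loss up to a factor independent of $r$ (Theorem~\ref{thm:main}). This holds under the hypotheses of \cite{him26}. After a fixed reduction of the degree of the residual, the uniform repair extends to every module with a rational Archimedean certificate.

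Two lower bounds accompany these results. The optimal amplification on a box is $\exp(\Theta(n))$ as $n\to\infty$, uniformly in $r\ge n$ (Theorem~\ref{thm:lower}). Every repair given by a Euclidean or an $\ell^1$ norm, in any basis, has amplification at least of order $r^{n/2}$ (Proposition~\ref{prop:barrier}).

\paragraph{Outline.}
Section~\ref{sec:conic} fixes the setting. Section~\ref{sec:partition} builds partitions of unity that contain a prescribed square. Section~\ref{sec:repair} splits a residual into boundedly many pieces to which these partitions apply. Section~\ref{sec:recession} derives the bounds on the loss, and Section~\ref{sec:examples} contains examples and comparisons. The lower bound in the dimension is proved in Appendix~\ref{app:lower}.

\section{The conic problem}\label{sec:conic}

\subsection{Quadratic modules and bounding boxes}

We use the notation of \cite{him26}. Let $\Sigma_r$ be the cone of sums of squares of polynomials of degree at most $r$ in $\bx\in\R^n$, with $\Sigma_r=\{0\}$ for $r<0$, and let $N_r:=\binom{n+r}{n}$. Let $\bg$ be a finite tuple of nonzero rational polynomials such that $\sK(\bg):=\{\bx:g_j(\bx)\ge0\ \forall j\}$ is nonempty. With $g_0:=1$, put
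\[
\sQ_r(\bg):=\sum_{j\ge0}g_j\,\Sigma_{r-\lceil\deg g_j/2\rceil}\ \subset\ \R[\bx]_{2r}.
\]
Then $f^2\sQ_r(\bg)\subset\sQ_{r+\deg f}(\bg)$. We call a membership in $\sQ_r(\bg)$ \emph{rational} if it holds with rational positive semidefinite Gram matrices. The first hypothesis of \cite{him26}, equivalent to the existence of a strict partition of unity, is

\medskip
\textbf{(H)} $1\in\intr\sQ_r(\bg)$ at some order $r\ge1$.
\medskip

Let $B$ be a rational box with nonempty interior, and let $\bz$ be the shifted and rescaled coordinates in which $B=[-1,1]^n$. Write
\[
\norm{e}_B:=\max_B|e|,\qquad \sC_r:=\sQ_r(1-z_1^2,\dots,1-z_n^2).
\]
For an integer $\nu\ge0$, we work with the following hypothesis on $\bg$ and $B$.

\medskip
\textbf{(B$_\nu$)} There are an integer $r_0\ge\nu/2$, a rational $\lambda\ge1$, and rational memberships
\[
1-z_i^2\in\sQ_{r_0+1}(\bg)\quad(1\le i\le n),\qquad
\lambda\pm\bz^{\bbeta}\in\sQ_{r_0}(\bg)\quad(|\bbeta|\le2r_0-\nu).
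\]

The integer $\nu$ will be the number of degrees that a residual must leave unused. We shall twice need the identity
\begin{equation}\label{eq:polar}
\lambda(f_1^2+f_2^2)\pm2pf_1f_2=\tfrac12(\lambda+p)(f_1\pm f_2)^2+\tfrac12(\lambda-p)(f_1\mp f_2)^2 .
\end{equation}

\begin{proposition}\label{prop:B}\leavevmode
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item If $\bg$ contains all the $1-z_i^2$, or contains $1-\norm{\bz}^2$, then \textbf{(B$_0$)} holds with $r_0=0$.
\item Under \textbf{(H)}, hypothesis \textbf{(B$_0$)} holds for every $B$ with $\sK(\bg)\subset\intr B$.
\item If the generators are affine and $\sK(\bg)\subset B$, then \textbf{(B$_1$)} holds with $r_0=\lambda=1$.
\item If $1-\norm{\bz}^2\in\sQ_{r_0+1}(\bg)$ rationally, then \textbf{(B$_{2r_0}$)} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) and (d), take $\lambda=1$ and use $1-z_i^2=(1-\norm{\bz}^2)+\sum_{j\ne i}z_j^2$.

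(b) The condition $1\in\intr\sQ_r(\bg)$ means that, for some $\lambda>0$, $\lambda\pm\bz^{\bbeta}\in\sQ_r(\bg)$ for all $|\bbeta|\le2r$. A monomial of degree at most $2r+2$ is $f_1f_2\bz^{\bbeta}$ with $f_1,f_2\in\{1,z_1,\dots,z_n\}$ and $|\bbeta|\le2r$. Since $\lambda-f_i^2\in\sQ_r(\bg)$, identity \eqref{eq:polar} gives $\lambda^2\pm f_1f_2\bz^{\bbeta}\in\sQ_{r+1}(\bg)$. So the condition persists at all higher orders.

The module is Archimedean and $1-z_i^2>0$ on $\sK(\bg)$. By Putinar's theorem \cite{put93}, $1-z_i^2-\tau\in\sQ_{r_0+1}(\bg)$ for some $\tau>0$ and all large $r_0$. Fix such an $r_0$, and then a large rational $\lambda$. All the polynomials in \textbf{(B$_0$)} are then interior points of their cones. An interior point has positive definite Gram matrices \cite[Theorem~6.6]{roc70}. These solve a rational linear system, so nearby rational solutions exist and are still positive definite.

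(c) By the affine Farkas lemma, $1\pm z_i$ is a nonnegative rational combination of $1$ and the generators. It remains to write $2(1-z_i^2)=(1+z_i)^2(1-z_i)+(1-z_i)^2(1+z_i)$.
\end{proof}

In case (c), \textbf{(H)} fails, because the part of degree $2r$ of an element of $\sQ_r(\bg)$ is a nonnegative form; compare \cite[Remark~3.3]{him26}.

\subsection{Primal-dual pair}

There are $m$ blocks, and block $k$ has $n_k$ variables and generators $\bg_k$. Let $V_r$ be the product of the spaces $\R[\bx]_{2r}$ of the blocks, and let $\sQ_r:=\prod_k\sQ_r(\bg_k)$. The dual cone $\sM_r$ consists of tuples $\by$ of pseudo-moments, acting by $\ell_\by(\be)=\sum_k\ell_{\by_k}(e_k)$. Vectors in $\R^m$ are identified with tuples of constant polynomials.

Let $P_r$ be an increasing sequence of finite-dimensional spaces with rational bases. Let $A$ be a rational linear map with $A(P_r)\subset V_r$, and let $b$ be a rational linear functional. For $\bc\in V_r$, the problem and its dual are
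\begin{align}
v_r(\bc)&:=\sup\{b(\bp):\ \bp\in P_r,\ \bc-A(\bp)\in\sQ_r\},\label{eq:primal}\\
&\phantom{:=}\ \inf\{\ell_\by(\bc):\ \by\in\sM_r,\ \ell_\by\circ A=b\text{ on }P_r\}.\label{eq:dual}
\end{align}

\section{Partitions of unity with a prescribed square}\label{sec:partition}

The repair in \cite{him26} uses one partition of unity for all residuals. Here the partition will depend on the residual.

\subsection{Definition and Pell's equation}

Let $T_l(\cos\theta)=\cos l\theta$ and $U_{l-1}(\cos\theta)=\sin l\theta/\sin\theta$ for $l\in\Z$. Thus $T_{-l}=T_l$, $U_{-1}=0$ and $U_{-2}=-1$. For $\ba\in\Z^n$ let $T_\ba:=\prod_iT_{a_i}(z_i)$, of degree $|\ba|:=\sum_i|a_i|$, and let $\#\ba$ be the number of nonzero entries of $\ba$. We denote by $\norm{e}_T$ the sum of the absolute values of the coefficients of $e$ in the basis $(T_\ba)_{\ba\in\N^n}$.

Pell's equation $T_l^2+(1-z^2)U_{l-1}^2=1$ and telescoping over the coordinates, both used in \cite{him26}, give
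\begin{equation}\label{eq:pell}
1-T_\ba^2=\sum_{j=1}^n(1-z_j^2)\Big(U_{a_j-1}(z_j)\prod_{i<j}T_{a_i}(z_i)\Big)^2\in\sC_{|\ba|},\qquad\ba\in\N^n .
\end{equation}

\begin{definition}
A polynomial $f$ is a \emph{contraction of order $\rho$} if $\deg f\le\rho$ and $1-f^2\in\sC_\rho$.
\end{definition}

In other words, $f^2$ is one of the squares in a partition of unity of order $\rho$ for the box.

\begin{lemma}\label{lem:mult}
If $f$ is a contraction of order $\rho$ and $\deg f+|\ba|\le\rho$, then so is $fT_\ba$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:pell} in $1-f^2T_\ba^2=(1-f^2)+f^2(1-T_\ba^2)$.
\end{proof}

\subsection{Polynomials of low degree}

\begin{lemma}[Low degree]\label{lem:low}
Let $h\ge1$, and let $f\ne0$ have degree at most $2h-1$ in each variable. There is a rational $\eta$ with $0<\eta\le1.1\norm{f}_B$ such that $f/(4^n\eta)$ is a contraction of order $n(3h-1)$. The membership is rational if $f$ is.
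\end{lemma}

\begin{proof}
Put $l:=3h-1$. For $s\ge0$ let $\bpsi_s:=(T_\ba)_{\ba\in\{0,\dots,s\}^n}$, let $W_s:=\operatorname{diag}(2^{\#\ba})$, and let
\[
K_s:=\bpsi_s^TW_s\bpsi_s=\prod_{i=1}^n\kappa_s(z_i),\qquad\kappa_s:=\sum_{j=-s}^sT_j^2 .
\]
The entries of $W_s^{1/2}\bpsi_s$ are orthonormal for the product arcsine probability measure $\mu$, so $K_s$ is a Christoffel--Darboux polynomial. We prove three memberships.

\emph{Multiplication by $f$.} Write $f\bpsi_h=R\bpsi_l$. The matrix $W_h^{1/2}RW_l^{-1/2}$ represents multiplication by $f$ in orthonormal bases of two subspaces of $L^2(\mu)$. Its spectral norm $\sigma$ therefore satisfies $0<\norm{f}_{L^2(\mu)}\le\sigma\le\norm{f}_B$. For $\eta>0$, the inequality $\eta\ge\sigma$ is equivalent to
\begin{equation}\label{eq:test}
\eta^2W_l-R^TW_hR\succeq0 .
\end{equation}
Choose a rational $\eta\in[\sigma,1.1\sigma]$. The matrix \eqref{eq:test} is a Gram matrix in the basis $\bpsi_l$ for
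\begin{equation}\label{eq:one}
\eta^2K_l-f^2K_h\in\Sigma_{nl}.
\end{equation}

\emph{Upper bound on $K_l$.} The trace of $W_l$ is $(6h-1)^n$, so \eqref{eq:pell} gives
\begin{equation}\label{eq:two}
(6h)^n-K_l\in\sC_{nl}.
\end{equation}

\emph{Lower bound on $K_h$.} Since $T_{i+j}T_{i-j}=T_i^2+T_j^2-1$, we have
\[
T_i^2+T_j^2+\tfrac12T_{i+j}^2+\tfrac12T_{i-j}^2=1+\tfrac12(T_{i+j}+T_{i-j})^2 .
\]
Sum over the $2h^2+2h+1$ integer pairs with $|i|+|j|\le h$. Each of $i,j$ takes a given value in $[-h,h]$ at most $2h+1$ times, and each of $i+j,i-j$ takes it at most $h+1$ times. Hence $(5h+3)\kappa_h-(2h^2+2h+1)$ is a rational SOS, and so is $\kappa_h-2h/5$. Expanding the product over the coordinates shows that $K_h-(2h/5)^n\in\Sigma_{nh}$. Therefore
\begin{equation}\label{eq:three}
f^2K_h-(2h/5)^nf^2\in\Sigma_{nl}.
\end{equation}

Add \eqref{eq:one}, \eqref{eq:three} and $\eta^2$ times \eqref{eq:two}, and divide by $(2h/5)^n$. This gives $15^n\eta^2-f^2\in\sC_{nl}$, and $15<4^2$.
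\end{proof}

Squared kernels for the arcsine measure are also used in \cite{gdv26}, where the diagonal of the kernel is inverted approximately. The bounds \eqref{eq:two} and \eqref{eq:three} replace that inversion.

\subsection{Products of full degree}

Assume \textbf{(B$_\nu$)}, and define
\begin{equation}\label{eq:const}
\delta:=2r_0-\nu,\qquad
\Lambda:=\begin{cases}1&\text{if }r_0=0,\\ 3^{\delta+1}\lambda&\text{if }r_0>0,\end{cases}
\qquad\Gamma:=(4/3)^\delta\,\Lambda\,2000^n .
\end{equation}
For a ball or a box, $\Lambda=1$ and $\Gamma=2000^n$. Given $r\ge r_0$, put $\rho:=r-r_0$. Then $2r-\nu=2\rho+\delta$, and the first part of \textbf{(B$_\nu$)} gives
\begin{equation}\label{eq:incl}
\sC_\rho\subset\sQ_r(\bg).
\end{equation}

\begin{lemma}[Full degree]\label{lem:full}
If $f\ne0$ is a contraction of order $\rho$, $\ba\in\N^n$ and $\deg f+|\ba|\le2r-\nu$, then $\Lambda\pm fT_\ba\in\sQ_r(\bg)$. These memberships are rational if $f$ and the membership $1-f^2\in\sC_\rho$ are.
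\end{lemma}

\begin{proof}
Suppose first that $\deg f+|\ba|\le2\rho$. Choose an index $j$ and a splitting $a_j=l_1+l_2$, with $l_1,l_2\in\N$, such that $\sum_{i<j}a_i+l_1=\min(|\ba|,\rho-\deg f)$. Set
\[
f_1:=f\prod_{i<j}T_{a_i}(z_i),\qquad f_2:=\prod_{i>j}T_{a_i}(z_i).
\]
Then $fT_\ba=f_1f_2T_{l_1+l_2}(z_j)$, and $\deg f_i+l_i\le\rho$ for $i=1,2$. By Lemma~\ref{lem:mult}, $f_iT_l(z_j)$ is a contraction of order $\rho$ for $0\le l\le l_i$. With all univariate polynomials evaluated at $z_j$, Pell's equation and the addition formula for the cosine give
\[
f_1^2+f_2^2\pm2fT_\ba=(f_1T_{l_1}\pm f_2T_{l_2})^2+(1-z_j^2)(f_1U_{l_1-1}\mp f_2U_{l_2-1})^2\in\sC_\rho .
\]
Adding $1-f_1^2$ and $1-f_2^2$ yields $1\pm fT_\ba\in\sC_\rho$. This settles the case $r_0=0$, in which $\delta=0$. For the other case we record that, because $T_{l_1+l_2}=2T_{l_1}T_{l_2}-T_{|l_1-l_2|}$ and $|l_1-l_2|\le\max(l_1,l_2)$,
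\begin{equation}\label{eq:prod}
fT_\ba=2F_1F_2-F_3F_4\quad\text{with contractions $F_1,\dots,F_4$ of order $\rho$.}
\end{equation}

Now let $r_0>0$ and $\deg f+|\ba|\le2\rho+\delta$. As long as $\deg f+|\ba|>2\rho$, lower a nonzero index of $T_\ba$ by $T_l=2zT_{l-1}-T_{l-2}$ if $l\ge2$, or by $T_1=zT_0$, and treat the resulting terms in the same way. After at most $\delta$ rounds, $T_\ba$ is a combination of terms $\bz^{\bbeta}T_{\ba'}$ with $|\bbeta|\le\delta$ and $\deg f+|\ba'|\le2\rho$. The absolute values of the coefficients sum to at most $3^\delta$.

By \eqref{eq:prod}, $fT_\ba$ is thus a combination of terms $\bz^{\bbeta}FF'$, where $F,F'$ are contractions of order $\rho$, with absolute coefficient sum at most $3^{\delta+1}$. By \eqref{eq:polar} and \textbf{(B$_\nu$)}, $\lambda(F^2+F'^2)\pm2\bz^{\bbeta}FF'\in\sQ_r(\bg)$. Adding $\lambda(1-F^2)+\lambda(1-F'^2)$ and using \eqref{eq:incl} gives $\lambda\pm\bz^{\bbeta}FF'\in\sQ_r(\bg)$. Sum over the terms. Every identity used has rational coefficients.
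\end{proof}

\section{Rounding and repair}\label{sec:repair}

Let $\bc$ be rational. As in \cite[Section~4]{him26}, rounding the unknown and the factors of the Gram matrices gives a rational $\hat\bp\in P_r$ and a rational membership $\hat\bs\in\sQ_r$. The \emph{residual} is
\begin{equation}\label{eq:res}
\be:=\bc-A(\hat\bp)-\hat\bs .
\end{equation}
Its block $e_k$ is the polynomial whose Gram matrix is called $D_k$ in \cite{him26}. We treat one block and drop the index.

The idea is to cut the Chebyshev spectrum of $e$ into overlapping cells of width about $r/n$. The number of cells is then bounded independently of $r$. Cutting with Fej\'er kernels, which is classical, controls the supremum norm. The additional point is to factor each piece without raising its total degree.

\begin{lemma}[Division]\label{lem:div}
Let $h\ge1$ and $\deg e\le d$. There is a finite decomposition $e=\sum_\iota\gamma_\iota f_\iota T_{\ba_\iota}$, with nonzero integers $\gamma_\iota$, nonzero polynomials $f_\iota$ and $\ba_\iota\in\N^n$, such that:
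\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item $f_\iota$ has degree at most $2h-1$ in each variable, and is rational if $e$ is;
\item $\deg f_\iota+|\ba_\iota|\le d$;
\item $\norm{f_\iota}_B\le\norm{e}_B$;
\item $\sum_\iota|\gamma_\iota|\le43^n(4/3)^J$, where $J:=(d+n(h-1))/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e(\cos\bth)=\sum_{\ba\in\Z^n}\widehat e(\ba)\exp(\ii\ba\cdot\bth)$. The coefficients are real, even in each $a_i$, and zero for $|\ba|>d$. Moreover $e=\sum_{\ba\in\Z^n}\widehat e(\ba)T_\ba$. The weights $w(\bs):=\prod_i\max(1-|s_i|/h,0)$ satisfy $\sum_{\bt\in\Z^n}w(\ba-h\bt)=1$. Using the symmetry $(t_i,s_i)\mapsto(-t_i,-s_i)$, we obtain
\[
e=\sum_{\bt\in\N^n}2^{\#\bt}\sum_{\bs\in\Z^n}w(\bs)\,\widehat e(h\bt+\bs)\,T_{h\bt+\bs}.
\]

In one variable, put $Y_{t,1}:=U_{t-1}(T_h)$ and $Y_{t,0}:=-U_{t-2}(T_h)$. Then
\begin{equation}\label{eq:div}
T_{ht+s}=Y_{t,1}T_{h+s}+Y_{t,0}T_s,\qquad t\ge0 .
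\end{equation}
Indeed, the two sides agree for $t=0,1$, and both satisfy $X_{t+1}=2T_hX_t-X_{t-1}$. Applying \eqref{eq:div} in each variable gives
\begin{equation}\label{eq:dec}
e=\sum_{\bt\in\N^n}\sum_{\bu\in\{0,1\}^n}2^{\#\bt}\,Y_{\bt,\bu}\,f_{\bt,\bu},
\qquad
f_{\bt,\bu}:=\sum_\bs w(\bs)\,\widehat e(h\bt+\bs)\,T_{h\bu+\bs},
\end{equation}
where $Y_{\bt,\bu}:=\prod_iY_{t_i,u_i}(z_i)$. Expand each $Y_{\bt,\bu}$ in the Chebyshev basis by means of
\begin{equation}\label{eq:U}
U_l(T_h)=\sum_{i=0}^lT_{(l-2i)h},\qquad l\ge0,
\end{equation}
and discard zero terms. This is the required decomposition. Only offsets with all $|s_i|\le h-1$ occur, which gives (i).

(ii) If $|s|<h$ and $Y_{t,u}\ne0$, then $\deg Y_{t,u}+|hu+s|\le|ht+s|$. This is an equality when $u=1$, and when $t=u=0$. In the remaining case $u=0$, $t\ge2$, it reads $h(t-2)+|s|\le ht+s$, which holds since $|s|-s<2h$. Sum over the variables, and use $|h\bt+\bs|\le d$ for every nonzero coefficient in $f_{\bt,\bu}$.

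(iii) The function $\Phi(\bth):=\sum_\bs w(\bs)\widehat e(h\bt+\bs)\exp(\ii\bs\cdot\bth)$ is the convolution of $\exp(-\ii h\bt\cdot\bth)\,e(\cos\bth)$ with a product of Fej\'er kernels. This product is nonnegative with mean one, so $|\Phi|\le\norm{e}_B$. Finally, $f_{\bt,\bu}(\cos\bth)$ is the average of $\exp(\ii h\bu\cdot\bth)\Phi(\bth)$ over the $2^n$ sign changes of $\bth$.

(iv) If $f_{\bt,\bu}\ne0$, then $|\bt|\le J$. By \eqref{eq:U}, $\norm{Y_{t,0}}_T+\norm{Y_{t,1}}_T$ equals $1$ for $t=0$ and $2t-1$ for $t\ge1$. Bounding the indicator of $|\bt|\le J$ by $(4/3)^{J-|\bt|}$, we get
\[
\sum_\iota|\gamma_\iota|\le(4/3)^J\Big(1+2\sum_{t\ge1}(2t-1)(3/4)^t\Big)^n=43^n(4/3)^J.\qedhere
\]
\end{proof}

\begin{theorem}[Uniform repair]\label{thm:repair}
Assume \textbf{(B$_\nu$)}, with $\Lambda$ and $\Gamma$ as in \eqref{eq:const}. For every $r\ge r_0$ and every real polynomial $e$ of degree at most $2r-\nu$, there is $\varepsilon$ such that
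\[
\varepsilon+e\in\sQ_r(\bg),\qquad 0\le\varepsilon\le\min\big(\Lambda\norm{e}_T,\ \Gamma\norm{e}_B\big).
\]
If $e$ is rational, then $\varepsilon$ and the membership can be chosen rational. For fixed $\bg$ and $B$, they can be computed in time polynomial in $r$ and in the bit size of $e$.
\end{theorem}

\begin{proof}
Put $\rho:=r-r_0$ and $d:=2\rho+\delta$. Lemma~\ref{lem:full} with $f=1$, applied to each Chebyshev term of $e$, shows that $\varepsilon':=\Lambda\norm{e}_T$ satisfies $\varepsilon'+e\in\sQ_r(\bg)$. Below we use $(4/3)^8<10$.

\emph{Case $\rho<8n$.} The number of $\ba\in\Z^n$ with $|\ba|\le d$ is at most
\[
\sum_{\ba\in\Z^n}(4/3)^{d-|\ba|}=7^n(4/3)^d\le700^n(4/3)^\delta .
\]
The Cauchy--Schwarz inequality and Parseval's identity give $\norm{e}_T=\sum_\ba|\widehat e(\ba)|\le27^n(4/3)^\delta\norm{e}_B$. So $\varepsilon:=\varepsilon'$ satisfies both bounds.

\emph{Case $\rho\ge8n$.} Let $h$ be the largest integer with $n(3h-1)\le\rho$. Then $h\ge3$ and $\rho<n(3h+2)$. In Lemma~\ref{lem:div} we have
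\[
J\le\frac{n(7h+3)+\delta}{h}\le8n+\delta,\qquad\text{hence}\qquad\sum_\iota|\gamma_\iota|\le430^n(4/3)^\delta .
\]
By Lemma~\ref{lem:low} and properties (i) and (iii), there are rational $\eta_\iota\le1.1\norm{e}_B$ such that $f_\iota/(4^n\eta_\iota)$ is a contraction of order $\rho$. By Lemma~\ref{lem:full} and property (ii), $4^n\Lambda\eta_\iota\pm f_\iota T_{\ba_\iota}\in\sQ_r(\bg)$. Summing with weights $|\gamma_\iota|$ gives $\varepsilon''+e\in\sQ_r(\bg)$, where
\[
\varepsilon'':=4^n\Lambda\sum_\iota|\gamma_\iota|\,\eta_\iota\le1.1\cdot1720^n(4/3)^\delta\Lambda\norm{e}_B\le\Gamma\norm{e}_B .
\]
Take $\varepsilon:=\min(\varepsilon',\varepsilon'')$.

For rational $e$, all these memberships are rational. Apart from the choice of the $\eta_\iota$, they are given by explicit formulas with polynomially many terms of polynomial bit size. Each $\eta_\iota$ is found by bisection on $[0,\norm{f_\iota}_T]$, using the exact test \eqref{eq:test} on a matrix of size $(3h)^n$. Since $\norm{f_\iota}_T\le(4h)^{n/2}\norm{f_\iota}_{L^2(\mu)}$, this takes $O(n\log h)$ steps.
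\end{proof}

\begin{remark}\label{rem:dom}
For a box, the term $\norm{e}_T$ is the coefficient bound of \cite{dv24,gdv25}; the new term is $\Gamma\norm{e}_B$. Every monomial is a convex combination of Chebyshev polynomials. So any Gram matrix $D$ of $e$ in the basis $(\bz^\ba)_{|\ba|\le r}$ satisfies $\norm{e}_T\le\sum_{i,j}|D_{ij}|\le N_r\norm{D}_F$. Thus, for a box, the constant of Theorem~\ref{thm:repair} never exceeds the Frobenius constant of \cite[Lemma~4.1]{him26}.
\end{remark}

\section{Recession directions and uniform loss}\label{sec:recession}

For $\beps\in\R_+^m$, the recession problem of \cite{him26} is
\begin{equation}\label{eq:rec}
\loss_r(\beps):=\inf\{-b(\bq):\ \bq\in P_r,\ -A(\bq)-\beps\in\sQ_r\}.
\end{equation}
The second hypothesis of that paper is

\medskip
\textbf{(R)} $-A(\bq^\circ)-\one\in\sQ_r$ for some $\bq^\circ\in P_r$.
\medskip

The same $\bq^\circ$ then serves at all higher orders. If $\one\in\intr\sQ_r$, \textbf{(R)} holds and \eqref{eq:dual} is feasible, then \cite[Theorem~5.2]{him26} states that
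\begin{equation}\label{eq:support}
\loss_r(\beps)=\max\Big\{\sum_k\varepsilon_k\,\ell_{\by_k}(1):\ \by\text{ feasible for \eqref{eq:dual}}\Big\}.
\end{equation}

This formula prices a constant error in each block. We now price an arbitrary residual. Suppose that block $k$ satisfies \textbf{(B$_{\nu_k}$)} with a box $B_k$. Call $\be\in V_r$ \emph{admissible} if $\deg e_k\le2r-\nu_k$ for all $k$, and write $|\be|:=(\norm{e_k}_{B_k})_k$. For $\bfeta\in\R^m_+$ define
\[
\gap_r(\bfeta):=\sup\big\{b(\bp)-v_r(\bc):\ \bc-A(\bp)-\be\in\sQ_r,\ |\be|\le\bfeta\big\},
\]
where $\bc$ ranges over $V_r$, $\bp$ over $P_r$, and $\be$ over admissible tuples. This is the largest amount by which an approximate solution of accuracy $\bfeta$ can overestimate the optimal value. No method that returns a feasible point of \eqref{eq:primal} can guarantee a smaller loss, whatever its running time.

\begin{theorem}[Uniform loss]\label{thm:main}
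Let each block satisfy \textbf{(B$_{\nu_k}$)}. Let $\Gamma$ be the largest of the constants $\Gamma$ in \eqref{eq:const} over the blocks, and let $r$ be at least the largest $r_0$. Assume \textbf{(R)} and that \eqref{eq:dual} is feasible. Then:
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item If the residual \eqref{eq:res} is admissible, the rational constants $\beps$ of Theorem~\ref{thm:repair} satisfy
\[
\loss_r(\beps)\le\Gamma\loss_r(|\be|)\le-\Gamma\,b(\bq^\circ)\max_k\norm{e_k}_{B_k}.
\]
If a rational $\bq$ is feasible for \eqref{eq:rec} with a rational membership, then $\hat\bp+\bq$ is feasible for \eqref{eq:primal} with a rational membership.
\item For every $\bfeta\in\R^m_+$,
\[
\loss_r(\bfeta)\le\gap_r(\bfeta)\le\Gamma\loss_r(\bfeta).
\]
\item If $\by$ is feasible for \eqref{eq:dual}, then each $\by_k$ agrees up to degree $2r-\nu_k$ with the moments of a signed measure on $B_k$. The total variations of these measures sum to at most $-\Gamma b(\bq^\circ)$.
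\end{enumerate}
\end{theorem}

\begin{proof}
By definition, $\loss_r$ is nondecreasing and positively homogeneous. If $\by$ is feasible for \eqref{eq:dual} and $\bq$ for \eqref{eq:rec}, then
\begin{equation}\label{eq:weak}
-b(\bq)=\ell_\by(-A(\bq))\ge\sum_k\varepsilon_k\,\ell_{\by_k}(1)\ge0 .
\end{equation}
Since $(\max_k\varepsilon_k)\bq^\circ$ is feasible for \eqref{eq:rec}, we have $0\le\loss_r(\beps)\le-b(\bq^\circ)\max_k\varepsilon_k$.

(i) The inequalities follow from $\beps\le\Gamma|\be|$. Feasibility follows from
\begin{equation}\label{eq:cert}
\bc-A(\hat\bp+\bq)=\hat\bs+(\beps+\be)+(-A(\bq)-\beps),
\end{equation}
in which all three terms belong to $\sQ_r$ rationally.

(ii) Let $\bc,\bp,\be$ be as in the definition of $\gap_r(\bfeta)$. Theorem~\ref{thm:repair} gives $\Gamma\bfeta+\be\in\sQ_r$. As in \eqref{eq:cert}, $\bp+\bq$ is feasible for \eqref{eq:primal} whenever $-A(\bq)-\Gamma\bfeta\in\sQ_r$. Hence $v_r(\bc)\ge b(\bp)-\Gamma\loss_r(\bfeta)$. For the lower bound take $\bp=0$ and $\bc=\be=-\bfeta$, for which $v_r(\bc)=-\loss_r(\bfeta)$.

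(iii) Theorem~\ref{thm:repair} applied to $\pm e$ gives $|\ell_{\by_k}(e)|\le\Gamma\ell_{\by_k}(1)\norm{e}_{B_k}$ for $\deg e\le2r-\nu_k$. The Hahn--Banach and Riesz theorems provide a representing signed measure of total variation at most $\Gamma\ell_{\by_k}(1)$. Sum over $k$, and use \eqref{eq:weak} with $\bq=\bq^\circ$ and $\beps=\one$.
\end{proof}

\begin{remark}[The setting of \cite{him26}]
Suppose that $\one\in\intr\sQ_{r_1}$ for some $r_1\ge1$. By Proposition~\ref{prop:B}(b) we can take all $\nu_k=0$, so every residual is admissible. The finitely many orders $r_1\le r<r_0$ are covered by enlarging $\Gamma$: at each of them, the proof of that proposition gives rational memberships $\lambda\pm\bz^{\bbeta}\in\sQ_r(\bg_k)$ for all $|\bbeta|\le2r$, and these repair a residual term by term. Thus, at all orders $r\ge r_1$ where \textbf{(R)} holds and \eqref{eq:dual} is feasible, the support function \eqref{eq:support} determines $\gap_r$ up to one constant factor. Part (iii) strengthens the compactness statement of \cite[Theorem~5.1(ii)]{him26} to a bound in total variation that is uniform in the order.
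\end{remark}

The constant $\Gamma$ must grow exponentially with the dimension. Let $\Gamma_r^\star(n)$ be the infimum of the numbers $\gamma$ such that $\gamma\norm{e}_B+e\in\sC_r$ for all $e$ of degree at most $2r$.

\begin{theorem}[Dependence on the dimension]\label{thm:lower}
For all $r\ge n\ge5$,
\[
\frac{\exp(n/45)}{2(n+3)^{3/2}}\ \le\ \Gamma_r^\star(n)\ \le\ 2000^n .
\]
\end{theorem}

The upper bound is Theorem~\ref{thm:repair}. The lower bound is proved in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

\subsection{Polynomial optimization}

Let $v_r(f)=\sup\{v:f-v\in\sQ_r(\bg)\}$, so that $\loss_r(\eta)=\eta$. For a box, the proof of Theorem~\ref{thm:main}(ii) and the choice $\bp=0$, $\bc=\be$ show that $\gap_r(\eta)=\Gamma_r^\star(n)\eta$. Theorem~\ref{thm:lower} therefore bounds the factor in Theorem~\ref{thm:main}(ii) from below.

Applying Theorem~\ref{thm:repair} to $f-\frac12(\max_Bf+\min_Bf)$ gives, for a box,
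\[
\min_Bf-v_r(f)\le\tfrac12(2000^n-1)\big(\max_Bf-\min_Bf\big),\qquad\deg f\le2r .
\]
So in fixed dimension, the first relaxation that contains $f$ already has an error bounded by a constant times the range of $f$, whatever the degree.

More generally, under \textbf{(B$_0$)} we have $|v_r(f)-v_r(\tilde f)|\le\Gamma\norm{f-\tilde f}_B$ for $f,\tilde f\in\R[\bx]_{2r}$ and $r\ge r_0$. The data may therefore change with the order. Let $f_r\in\R[\bx]_{2r}$ converge uniformly on $B$ to a continuous function $f$. For $s\le r$,
\[
v_r(f_s)-\Gamma\norm{f_r-f_s}_B\le v_r(f_r)\le\min_{\sK(\bg)}f_r .
\]
Let $r\to\infty$, using Putinar's theorem for $f_s$, and then let $s\to\infty$. This gives $v_r(f_r)\to\min_{\sK(\bg)}f$, with no condition on the speed of approximation.

\subsection{Volume and D-finite trajectories}

The recession directions of \cite[Section~6]{him26} can be used unchanged. For the volume of a subset of a box $B\subset\R^n$, their constant direction costs $\max(\varepsilon_1,\varepsilon_2)$. The loss is thus at most $2000^n\max(\norm{e_1}_B,\norm{e_2}_B)$ at every order. For positivity along a D-finite trajectory in a box $B\subset\R^{n+1}$, their direction costs $\varepsilon_1+\varepsilon_2$, and the loss is at most $2000^{n+1}(\norm{e_1}_B+\norm{e_2}_B)$.

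\subsection{Comparisons of certification methods}

The closed-form partition of \cite[Theorem~3.8]{him26} has $u_0=N_r^{-1}\sum_{|\ba|\le r}\bz^{2\ba}$. For $e=-T_{2r}(z_1)$ and $\hat\bs=0$, both the Frobenius test and the projected-Gram test of that paper require $\varepsilon u_0+e\in\Sigma_r$. The coefficient of $z_1^{2r}$ then forces $\varepsilon\ge2^{2r-1}N_r$, while Theorem~\ref{thm:repair} returns $\varepsilon=1$. The exponential factor here comes from the monomial basis. The next result shows that no change of basis or of partition makes a Frobenius or coefficient test uniform.

\begin{proposition}[Norm tests]\label{prop:barrier}
Let $r\ge n$, let $R$ be a linear map from $\R[\bz]_{2r}$ to some $\R^N$, and let $\mathcal N(e)$ be either $\norm{Re}_2$ or $\norm{Re}_1$. If $\mathcal N(e)+e\in\sC_r$ for all $e$, then some $e$ with $\norm{e}_B\le1$ has $\mathcal N(e)\ge\frac12\lfloor r/n\rfloor^{n/2}$.
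\end{proposition}

\begin{proof}
Let $l:=\lfloor r/n\rfloor$. The $l$ fundamental polynomials of Hermite--Fej\'er interpolation at the zeros of $T_l$ have degree at most $2l-1$. They are nonnegative on $[-1,1]$, they sum to one, and each takes the value one at a node. Their $l^n$ tensor products $F_i$ thus have degree at most $2r$, and $\norm{\sum_i\pm F_i}_B\le1$ for all signs. The hypothesis applied to $-F_i$ gives $\mathcal N(F_i)\ge1$.

Let $e:=\sum_i\pm F_i$ with independent uniform signs. In the Euclidean case, the mean of $\mathcal N(e)^2$ is $\sum_i\mathcal N(F_i)^2\ge l^n$. In the $\ell^1$ case, the inequalities of Khintchine and Minkowski bound the mean of $\mathcal N(e)$ from below by
\[
\tfrac12\sum_j\Big(\sum_i(RF_i)_j^2\Big)^{1/2}\ge\tfrac12\Big(\sum_i\mathcal N(F_i)^2\Big)^{1/2}\ge\tfrac12\,l^{n/2}.\qedhere
\]
\end{proof}

For a box and $r\ge n\ge5$, the amplifications compare as follows.
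\begin{center}
\begin{tabular}{ll}
\hline
Repair & Worst value of $\varepsilon/\norm{e}_B$\\
\hline
Closed-form partition of \cite{him26} & at least $2^{2r-1}N_r$\\
Euclidean or $\ell^1$ test, in any basis & at least $\frac12\lfloor r/n\rfloor^{n/2}$\\
Theorem~\ref{thm:repair} & at most $2000^n$\\
Any repair of order $r$ & at least $\exp(n/45)/(2(n+3)^{3/2})$\\
\hline
\end{tabular}
\end{center}

\paragraph{Conclusions.}
An exact certificate at the original order costs at most a fixed multiple of a pointwise error bound on a bounding box. This is a worst-case statement. The base $2000$ is not optimized, and the bound $\Gamma\norm{e}_B$ improves on the coefficient bound only at very high orders. On a given input, the ball partition of \cite{him26} or a test that exploits the numerical Gram matrix may return a smaller constant, and one should keep the smallest. We make no claim for the supremum norm on $\sK(\bg)$ in place of $B$.

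\appendix

\section{The lower bound in the dimension}\label{app:lower}

We perturb a discrete measure by a random polynomial of nearly full degree. Perturbations of this kind are standard in SOS lower bounds for random tensors, see \cite{bgl17}. Here the estimate has to be uniform in $r$. We use three known facts.
\begin{enumerate}[label=(F\arabic*),topsep=2pt,itemsep=0pt]
\item Let $M_i$ be symmetric matrices of size $N$ with $\norm{\sum_iM_i^2}\le\sigma^2$, and let $\xi_i$ be independent uniform signs. Then $\norm{\sum_i\xi_iM_i}\ge\tau$ with probability at most $2N\exp(-\tau^2/(2\sigma^2))$ \cite[Theorem~4.1]{tro12}.
\item The sum of $d$ numbers drawn without replacement from a list in $[0,1]$ exceeds its mean by at least $ud$, where $u>0$, with probability at most $\exp(-2u^2d)$ \cite[Section~6]{hoe63}.
\item At most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of $\{0,1\}^n$ are cut out by one affine inequality. This is Sauer's lemma \cite{sau72}, since half-spaces have Vapnik--Chervonenkis dimension $n+1$.
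\end{enumerate}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
Put $d:=\lfloor n/5\rfloor$, $h:=\lfloor2r/d\rfloor$ and $W:=\binom nd$. Then $h\ge10$ and $dh\le2r<d(h+1)$, so $r/h\le0.55d$. With $S$ ranging over the $d$-element subsets of $\{1,\dots,n\}$ and with independent uniform signs $\xi_S$, let
\[
e:=\sum_S\xi_S\prod_{j\in S}T_h(z_j).
\]
Its degree is at most $2r$. It is multilinear in the values $T_h(z_j)\in[-1,1]$, so $\norm{e}_B$ is attained when all these values are $\pm1$. By (F1) with $N=1$ and a union bound, the inequality
\begin{equation}\label{eq:sup}
\norm{e}_B\le1.2\sqrt{(n+3)W}
\end{equation}
fails with probability at most $2^{n+1}\exp(-0.72(n+3))\le\frac14$.

\emph{A discrete measure.} Let $G:=(\Z/2h\Z)^n$, and let $E$ denote the average over the points $\bz=\cos\bth$ with $\bth\in(\pi/h)G$. On this grid the products $\prod_{j\in S}T_h(z_j)$ are distinct nontrivial characters with values $\pm1$. Hence $E(e)=0$ and $E(e^2)=W$.

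Let $\langle a\rangle\in[0,h]$ be the distance from $a$ to $2h\Z$, and let $\Omega:=\{\ba\in G:\sum_j\langle a_j\rangle\le r\}$. Since $1-z_j^2=\sin^2\theta_j$, every element of $\sC_r$ is, on the grid, a sum of functions $|F|^2$ with $F=\sum_{\ba\in\Omega}F_\ba\exp(\ii\ba\cdot\bth)$. We have $E(|F|^2)=\sum_\ba|F_\ba|^2$. The Hermitian form $E(e|F|^2)$ has matrix $M=\sum_S\xi_SM_S$, indexed by $\Omega$. Here $(M_S)_{\ba,\ba'}$ is $1$ if $\ba'=\ba+h\one_S$ and $0$ otherwise, with $\one_S$ the indicator vector of $S$.

\emph{The variance.} Each $M_S$ is symmetric, and $\sum_SM_S^2$ is diagonal. Its entry at $\ba\in\Omega$ counts the sets $S$ with $\ba+h\one_S\in\Omega$. Put $t_j:=\langle a_j\rangle/h\in[0,1]$, so that $\sum_jt_j\le0.55d$. Since $\langle a_j+h\rangle=h(1-t_j)$, each set counted satisfies $\sum_{j\in S}t_j\ge0.45d$. For a uniformly random $S$, this sum has mean at most $0.55d^2/n\le0.11d$. By (F2) with $u=0.34$,
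\[
\Big\lVert\sum_SM_S^2\Big\rVert\le\sigma^2:=W\exp(-0.23d).
\]

\emph{The size.} The matrices $M_S$ are block diagonal along the cosets of $\{0,h\}^n$. Parametrize a coset as $\ba+h\bu$ with $\bu\in\{0,1\}^n$. The entries of a block depend only on $\bu-\bu'$ modulo $2$, so the block is determined by its index set
\[
\Big\{\bu\in\{0,1\}^n:\ \sum_j\big(\langle a_j\rangle+u_j(h-2\langle a_j\rangle)\big)\le r\Big\}.
\]
Keeping one block for each index set does not change $\norm{M}$. By (F3) it leaves a matrix of size at most $2^{n+(n+1)^2}$, which does not depend on $r$. By (F1), the inequality
\begin{equation}\label{eq:op}
\norm{M}\le\tau:=1.2(n+3)\sigma
\end{equation}
fails with probability at most $2^{n^2+3n+2}\exp(-0.72(n+3)^2)\le\frac14$.

\emph{The separating functional.} Fix signs satisfying \eqref{eq:sup} and \eqref{eq:op}, and let $L(f):=E\big((1-e/\tau)f\big)$. By \eqref{eq:op}, $L$ is nonnegative on $\sC_r$. Also $L(1)=1$ and $L(e)=-W/\tau$. So $\gamma\norm{e}_B+e\in\sC_r$ implies
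\[
\gamma\ge\frac{W}{\tau\norm{e}_B}\ge\frac{\exp(0.115d)}{1.44\,(n+3)^{3/2}}\ge\frac{\exp(n/45)}{2(n+3)^{3/2}},
\]
where the last step uses $d\ge(n-4)/5$.
\end{proof}

\end{document}
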